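# Closed-Form Entropy and Density Estimation under Spectral Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that closed-form, moment-based estimators of the Kullback-Leibler (KL) divergence escape the curse of dimensionality on a large nonparametric class. Suppose that a distribution on $d$ discrete variables is spectrally independent. We prove that its entropy, and the distribution itself in KL divergence, can be estimated to any fixed accuracy per coordinate with time and sample size polynomial in $d$. The estimator only computes generalized eigenvalue decompositions of low-order moments, and the assumption is only needed for typical conditionings. The proof rests on a new inequality for weighted simplicial complexes: the local-to-global theorem for down-up walks extends from the spectral gap to all polynomial degrees, with the same constant and with equality for product measures. We also show that the sample size must be exponential in the inverse accuracy.

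## 1 Introduction

Estimating entropy and mutual information from samples is hard in high dimension. For a general distribution $\pi$ on $\mathcal X=\{1,\dots,K\}^d$, approximating the entropy $H(\pi)$ within a small constant times $d$ takes exponentially many observations [2]. Polynomial guarantees usually come from a parametric model, such as a Markov random field of bounded order [3].

**Closed-form lower bounds.** Bach [1] recently showed how to approximate the KL divergence from two moments of a feature map $\varphi$. For $\rho\in[0,1]$, let
$$s_\rho(t)=\rho t+1-\rho,\qquad f_\rho(t)=\frac{(t-1)^2}{2s_\rho(t)},\qquad f=\int_0^1 f_\rho\,d\nu(\rho),$$
where $\nu$ is a probability measure. The choice $d\nu=2(1-\rho)d\rho$ gives $f(t)=t\log t-t+1$. The divergence $D(p\|q)=\mathbb E_q f(dp/dq)$ is bounded from below by
$$F(p\|q,\varphi)=\int_0^1\sup_{u\in\operatorname{span}\varphi}\Big\{\mathbb E_p\big[u-\tfrac\rho2u^2\big]-\mathbb E_q\big[u+\tfrac{1-\rho}2u^2\big]\Big\}d\nu(\rho)=\sum_i\frac{f(\xi_i)}{(\xi_i-1)^2}\big((\mu_p-\mu_q)^\top\omega_i\big)^2.\tag{1}$$
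Here $\mu_p,\mu_q,\Sigma_p,\Sigma_q$ are the first and second moments of $\varphi$. The $(\xi_i,\omega_i)$ are the $\Sigma_q$-orthonormal generalized eigenpairs of $(\Sigma_p,\Sigma_q)$ on the range of $\Sigma_q$.

The guarantees in [1] assume a bounded ratio $dp/dq$, hence a bounded divergence. They avoid the curse of dimensionality only if the smoothness grows with $d$, or if the ratio depends on a few directions. We ask: *can a fixed, polynomial number of moments capture a divergence of order $d$, with no such structure?*

**From bounded to extensive divergences.** We apply Eq. (1) along the chain rule in a uniformly random order $\sigma$, as in order-agnostic autoregressive models [4]. For $0\le j<d$, let $S_j=\{\sigma(1),\dots,\sigma(j)\}$ and define:

- $p_j$, the law of $(x_{S_j},x_{\sigma(j+1)})$ under $\pi$;
- $q_j$, the law of $x_{S_j}$ together with an independent uniform symbol;
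- $\varphi_j$, the one-hot encoding of the last symbol, tensored with the indicators $1\{x_T=b\}$ for all $T\subset S_j$ with $|T|\le k$ and all values $b$.

For the KL divergence, $H(\pi)=d\log K-\sum_jD(p_j\|q_j)$. Therefore
$$H_k(\pi)=d\log K-\sum_{j=0}^{d-1}F(p_j\|q_j,\varphi_j)\tag{2}$$
is an upper bound on $H(\pi)$ for every $\pi$. It is a closed-form function of the marginals of order $2k+1$.

**Spectral independence.** A *pinning* is an assignment $x_S$ of positive probability. Following [5], $\pi$ is *$\eta$-spectrally independent* if, for every pinning and all functions $h_i$,
$$\operatorname{Var}\Big(\sum_{i\notin S}h_i(x_i)\,\Big|\,x_S\Big)\le(1+\eta)\sum_{i\notin S}\operatorname{Var}\big(h_i(x_i)\,|\,x_S\big).\tag{3}$$
This holds with $\eta$ independent of $d$ for antiferromagnetic two-spin systems in the uniqueness regime [5, 6], and for Ising models whose interaction matrix has spectral width bounded away from one from below [7].

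It holds with $\eta=1$ for the uniform law on the bases of any matroid. Indeed, let $m$ be the mean of a minor. Log-concavity [8] of that minor and of its dual bounds the covariance by both $\operatorname{Diag}(m)$ and $\operatorname{Diag}(1-m)$, hence by $2\operatorname{Diag}(m(1-m))$.

The property is inherited by marginals, so hidden variables are allowed. It imposes no graph and no bound on the order of interactions.

**Theoretical results.** Our main statistical result (Props. 4 and 5) is that, for fixed $K$ and $\eta$,
$$0\le \frac{\mathbb E_\sigma H_k(\pi)-H(\pi)}d\lesssim\Big(\frac{\log (ek)}k\Big)^{1/(1+\eta)}+\frac kd .$$
With $d^{O(k)}$ samples and time, the plug-in estimator attains this accuracy. Its potentials define a normalized density with the same accuracy in KL divergence. Eq. (3) may fail on a set of pinnings of probability $d^{-O(k)}$.

These results follow from a structural inequality (Prop. 1), which we regard as the main contribution. Spectral independence is known to imply a Poincaré inequality, meaning that a function of small energy is close to a constant. We show that a function of *bounded* energy is close to a polynomial of *bounded* degree.

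**Related work.** The local-to-global bound on the spectral gap is due to Kaufman and Oppenheim [9] and Alev and Lau [10], and we use their one-step inequality. Finer results count large eigenvalues [10, 11] or treat the levels of a decomposition separately [9, 12]. To our knowledge, none gives a gain linear in the polynomial degree under Eq. (3), which is what approximation requires. Approximate Fourier decompositions [13, 14] need much stronger local expansion. Low-degree approximation under Gibbs measures was obtained in [15] from strong spatial mixing on graphs of polynomial growth.

The closest continuous result is Bizeul's dimension-free polynomial approximation theorem for strongly log-concave measures [16] (see also [17, 18]). Our approach was suggested by the monotonicity of Rayleigh quotients along the heat flow [19], though our proof is algebraic. Alghamdi and Calmon [20] approximate differential entropy from moments through the Gaussian channel and prove convergence in fixed dimension.

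## 2 Polynomial degree and down-up walks

We work with any distribution $\pi$ on the $d$-element subsets of a finite set. A point $x\in\mathcal X$ is identified with the set $\{(i,x_i)\}_{i\le d}$.

Draw a set from $\pi$, list its elements in a uniformly random order $z_1,\dots,z_d$, and let $Z_j=\{z_1,\dots,z_j\}$. The possible values of $Z_j$ are the *faces* of size $j$. On $\mathcal X$, these are the pinnings of $j$ coordinates. Let $\mathcal H_j$ be the $L^2$ space of the law of $Z_j$, and define
$$U_jg=\mathbb E[g(Z_j)\,|\,Z_{j+1}],\qquad U_j^*h=\mathbb E[h(Z_{j+1})\,|\,Z_j],\qquad L_j=j\,(I-U_{j-1}U_{j-1}^*).$$
The *energy* of $g\in\mathcal H_j$ is $\langle g,L_jg\rangle=j\,\mathbb E\operatorname{Var}(g(Z_j)|Z_{j-1})$. On $\mathcal X$ with $j=d$, this is the Dirichlet form of Gibbs sampling.

**Degree.** Let $V_k\subset\mathcal H_j$ be the span of the functions $Z\mapsto1\{T\subset Z\}$ with $|T|\le k$, and let $\Pi_k$ be the orthogonal projection onto it. Write $g^{=k}=(\Pi_k-\Pi_{k-1})g$, with $\Pi_{-1}=0$. The degree operator is $Ng=\sum_kk\,g^{=k}$.

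**Local expansion.** Fix $\lambda_0,\dots,\lambda_{d-2}\in[0,1]$. A face $Z$ of size $j$ is *good* if, for all $h$,
$$\operatorname{Cov}\big(h(z_{j+1}),h(z_{j+2})\,|\,Z_j=Z\big)\le\lambda_j\operatorname{Var}\big(h(z_{j+1})\,|\,Z_j=Z\big),$$
and *bad* otherwise. Set $\gamma_j=\prod_{l=0}^{j-2}(1-\lambda_l)$.

A pinning that satisfies Eq. (3) is good for $\lambda_j=\min\{1,\eta/(d-j-1)\}$. For these values (see App. A),
$$\gamma_j\ge\Big(\frac{d-j}{2d}\Big)^\eta\quad\text{whenever } d-j\ge\max\{2\eta,1\}.\tag{4}$$

### 2.1 A local-to-global inequality for all degrees

**Proposition 1.** *Assume that all faces are good. For $1\le j\le d$ and $g\in\mathcal H_j$,*
$$\langle g,L_jg\rangle\ \ge\ \gamma_j\sum_kk\,\|g^{=k}\|^2.\tag{5}$$
*Moreover, for $0\le i<j$,*
$$\big\|\mathbb E[g(Z_j)|Z_i]\big\|^2\le\sum_k\|g^{=k}\|^2\prod_{l=i+1}^j\Big(1-\frac{\gamma_lk}l\Big)_+.\tag{6}$$

The proof is in App. A. We note the following.

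- Replacing $k$ by $\min\{k,1\}$ in Eq. (5) gives the theorem of [10]. The factor $k$ comes with no loss in the constant.
- For product measures, $\gamma_j=1$, and both bounds are equalities at $j=d$ by the Hoeffding decomposition.
- Eq. (5) is an approximation theorem: $\|g-\Pi_kg\|^2\le\langle g,L_jg\rangle/((k+1)\gamma_j)$.
- In general, $L_j$ and $N$ do not commute, and $U_j^*$ does not preserve degrees. The proof only uses that $U_j$ does.

### 2.2 Typical pinnings

An adversarial pinning may force phase coexistence even when pinnings drawn from $\pi$ almost never do. The approximation theorem tolerates this (proof in App. B).

**Proposition 2.** *Let $k\ge1$ and $J\le d-k$. Assume that $\mathbb P(Z_l\text{ is bad}\,|\,T\subset Z_d)\le\beta$ for all $l<J$ and all faces $T$ of size $k$. Then, for $1\le j\le J$ and $g\in\mathcal H_j$,*
$$(k+1)\gamma_j\|g-\Pi_kg\|^2\le\langle g,L_jg\rangle+5\beta d^{4k+8}\|g\|_\infty^2.$$

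Take any $h\in\mathcal H_d$ and $g_j=\mathbb E[h|Z_j]$. The energy of $g_j$ is $j(\|g_j\|^2-\|g_{j-1}\|^2)$, so summing gives
$$\frac1d\sum_{j\le J}\|g_j-\Pi_kg_j\|^2\le\frac{\operatorname{Var}(h)+5\beta d^{4k+8}\|h\|_\infty^2}{(k+1)\gamma_J}.$$
Thus, if revealing coordinates at random almost never creates a large correlation eigenvalue, low-degree polynomials nearly attain the Bayes risk for every bounded target, on average along the path.

## 3 Theoretical results

### 3.1 Relative density estimation

We start with the two-distribution setting of [1], for any $f$ with the integral representation above. Let $\varphi$ contain all indicators $1\{x_T=b\}$ with $|T|\le k$, and let $p_S$ denote the marginal of $p$ on $S$.

**Proposition 3.** *Assume that $q$ is $\eta$-spectrally independent and $dp/dq\in[\alpha,1/\alpha]$. Let $m$ be a positive even integer with $4\eta\le m\le d$, and let $S$ be a uniform subset of size $d-m$. If $k\ge(4d/m)^{1+\eta}$, then*
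$$D(p\|q)-F(p\|q,\varphi)\le\frac2{\alpha^2}\Big(D(p\|q)-\mathbb E_SD(p_S\|q_S)\Big).$$

Up to a constant, moments of bounded order lose no more information than erasing a small fixed fraction of the coordinates. See App. C.

### 3.2 Entropy and density estimation

From now on, $D$ is the KL divergence and density ratios need not be bounded below. For $1\le k\le d$, let
$$\varepsilon_k=\big(\log(ek)/k\big)^{1/(1+\eta)}.$$

**Assumption H.** For each $j\le(1-2\varepsilon_k)d$, and conditionally on the values of any $k$ coordinates, the random pinning $Z_j$ violates Eq. (3) with probability at most $d^{-4k-12}$.

Every $\eta$-spectrally independent distribution satisfies **H** for all $k$. Below, $C$ denotes universal constants.

**Proposition 4.** *Under **H**,*
$$0\le\mathbb E_\sigma H_k(\pi)-H(\pi)\le CK^3(d\varepsilon_k+k+\eta).$$

See App. C. Since Eq. (2) bounds the entropy of every distribution, no distribution with the same marginals of order $2k+1$ has an entropy exceeding $H(\pi)$ by more than this amount. For example, these marginals determine the logarithm of the number of bases of any matroid on $d$ elements up to $O(d\sqrt{\log(ek)/k}+k)$.

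**Estimators.** Given $n\ge2$ i.i.d. observations, draw one permutation $\sigma$. Let $\hat H$ be Eq. (2) evaluated at the empirical distribution. For each $j$ and $\rho<1$, let
$$\hat u_\rho=\varphi_j^\top\big(\rho\hat\Sigma_{p_j}+(1-\rho)\hat\Sigma_{q_j}\big)^+(\hat\mu_{p_j}-\hat\mu_{q_j}),$$
where $^+$ is the pseudo-inverse. The associated potential is
$$v_j=\int_0^1\big(\hat u_\rho-\tfrac\rho2\hat u_\rho^2\big)d\nu(\rho).$$
It is computed from the same eigenpairs as $\hat H$ [1, Prop. 2]. It equals $-\infty$ where the component of $\hat u_\rho$ on the zero eigenspace does not vanish.

Let $\bar v_j$ be $v_j$ clipped to $[-\log n,\log K]$, and define
$$\hat\pi(x)=\prod_{j=0}^{d-1}\frac{\exp\bar v_j(x_{S_j},x_{\sigma(j+1)})}{\sum_{a=1}^K\exp\bar v_j(x_{S_j},a)}.$$
This distribution can be evaluated and sampled exactly. Both estimators cost $n(Kd)^{O(k)}$ operations.

**Proposition 5.** *Under **H**, both $\frac1d\mathbb E|\hat H-H(\pi)|$ and $\frac1d\mathbb ED(\pi\|\hat\pi)$ are at most*
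$$CK^3\Big(\varepsilon_k+\frac{k+\eta}d\Big)+CK\log(Kn)\frac{(Kd)^k}{\sqrt n}.$$

See App. D. For fixed $K$ and $\eta$, and $d$ large, accuracy $\varepsilon$ per coordinate thus costs $d^{\tilde O(\varepsilon^{-1-\eta})}$ samples and time.

**Mutual information.** If $\pi$ is spectrally independent, so are its marginals. The same rate therefore holds for the mutual information between any two groups of coordinates, possibly conditioned on a third, since it is a signed sum of at most four entropies.

### 3.3 Lower bounds

**Proposition 6.** *Let $K=2$, $\eta>0$ and $\theta=\eta/(2+\eta)$.*

*(a) For $1\le k<d$, there is an $\eta$-spectrally independent $\pi$ whose marginals of order $k$ are uniform and such that $H(\pi)\le d\log2-\theta^2d/(4k+4)$.*

*(b) Let $m=\lceil2\log_2(2nd)\rceil$ and assume $m\le d$. Every estimator based on $n$ observations has $\mathbb E|\hat H-H(\pi)|\ge\theta^2d/(11m)$ for some $\eta$-spectrally independent $\pi$.*

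See App. E. By (a), the exponent $1/(1+\eta)$ in Prop. 4 cannot be raised above one, so it is sharp as $\eta\to0$. By (b), exponential dependence on $1/\varepsilon$ is unavoidable for any method, and a small constant additive error needs $e^{\Omega(d)}$ samples. This is why we measure accuracy per coordinate.

## 4 Conclusion

Spectral independence was introduced to prove that a known distribution is easy to sample. We have shown that it also makes an unknown distribution easy to estimate, using least-squares problems fixed in advance.

Two gaps remain. We do not know the optimal exponent of $k$ for a given $\eta>0$. Also, for fixed $\varepsilon$, Prop. 6 does not rule out a sample complexity whose degree in $d$ is independent of $\varepsilon$.

## A Proof of the local-to-global inequality (Prop. 1)

The operators $W^*W$ and $WW^*$ have the same nonzero eigenvalues, which is all that a bound on the spectral gap needs. The next lemma shows that they also obey the same bounds in terms of degree, provided $W$ does not raise degrees.

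**Lemma 1.** *Let $V_0\subset\dots\subset V_m=\mathcal H$ and $V'_0\subset\dots\subset V'_m=\mathcal H'$ be Euclidean spaces, with projections $\Pi_l,\Pi'_l$ and degree operators $N,N'$. Let $W:\mathcal H\to\mathcal H'$ be linear with $WV_l\subset V'_l$ for all $l$, and let $\phi\ge0$ be nonincreasing. If $W^*W\preceq\phi(N)$, then $WW^*\preceq\phi(N')$.*

*Proof.* By continuity, we may assume $\phi>0$. For later use, we allow an error term and suppose that $W^*W\preceq M+R$, where $M=\phi(N)$.

Put $c_l=\phi(l)-\phi(l+1)\ge0$ for $l<m$, and $c_m=\phi(m)$. Then $M=\sum_lc_l\Pi_l$ and $\phi(N')=\sum_lc_l\Pi'_l$.

Given $h\in\mathcal H'$, let $g=W^*h$ and $g_l=M^{-1}\Pi_lg$. Since $M$ commutes with $\Pi_l$, we have $g_l\in V_l$, and so $Wg_l\in V'_l$. The least-squares characterization of a projection gives
$$\|\Pi'_lh\|^2\ge2\langle h,Wg_l\rangle-\|Wg_l\|^2\ge\langle g,M^{-1}\Pi_lg\rangle-\langle g_l,Rg_l\rangle.$$
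Multiplying by $c_l$ and summing,
$$\|W^*h\|^2\le\langle h,\phi(N')h\rangle+\sum_lc_l\langle g_l,Rg_l\rangle.\tag{7}$$
Taking $R=0$ proves the lemma. ∎

Let $B_j$ be the operator of multiplication by $\mathbb E[\#\{l<j:Z_l\text{ is bad}\}\,|\,Z_j]$. The following is the one-step inequality of [9, 10], with bad faces accounted for.

**Lemma 2.** *For $1\le j<d$, we have $(j+1)(I-U_j^*U_j)\succeq(1-\lambda_{j-1})L_j-dB_j$.*

*Proof.* The function $U_jg$ averages $g$ over the $j+1$ subsets of size $j$. By exchangeability,
$$(j+1)\|U_jg\|^2=\|g\|^2+j\,\mathbb E\big[g(Z_{j-1}\cup\{z_j\})\,g(Z_{j-1}\cup\{z_{j+1}\})\big].$$
Condition on $Z_{j-1}$. If this face is good, the last expectation is at most
$$\mathbb E[g^2|Z_{j-1}]-(1-\lambda_{j-1})\operatorname{Var}(g|Z_{j-1}).$$
If it is bad, the same bound holds after adding $\mathbb E[g^2|Z_{j-1}]$, by Cauchy-Schwarz. Averaging over $Z_{j-1}$ gives the claim. ∎

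**Proof of Eq. (5).** We have $U_j1\{T\subset\cdot\}=\frac{j+1-|T|}{j+1}1\{T\subset\cdot\}$, so $U_j$ does not raise degrees. Let $\psi_j(k)=(1-\gamma_jk/j)_+$.

We prove $L_j\succeq\gamma_jN$ by induction, starting from $L_1=I-\Pi_0=N$. If it holds at level $j$, Lemma 2 with $B_j=0$ gives
$$U_j^*U_j\preceq\psi_{j+1}(N)\quad\text{on }\mathcal H_j.\tag{8}$$
By Lemma 1, $U_jU_j^*\preceq\psi_{j+1}(N)$ on $\mathcal H_{j+1}$. Since $N\preceq(j+1)I$ on that space, this reads $L_{j+1}\succeq\gamma_{j+1}N$.

**Proof of Eq. (6).** Eq. (8) also holds trivially for $j=0$. Let $Q_j=U_{j-1}\cdots U_i$ and $\phi_j=\psi_{i+1}\cdots\psi_j$. We show $Q_jQ_j^*\preceq\phi_j(N)$ by induction from $j=i$.

The operator $W=U_j\phi_j(N)^{1/2}$ does not raise degrees, and $W^*W\preceq\phi_{j+1}(N)$ by Eq. (8). Lemma 1 then gives $Q_{j+1}Q_{j+1}^*\preceq WW^*\preceq\phi_{j+1}(N)$. ∎

**Proof of Eq. (4).** Condition on a pinning that satisfies Eq. (3) and leaves $m=d-j$ free coordinates. For a centered $h$, set $h_i=h((i,x_i))$, so that $\sum_i\mathbb Eh_i=0$. Then
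$$\mathbb E\,h(z_{j+1})h(z_{j+2})=\frac{\mathbb E(\sum_ih_i)^2-\sum_i\mathbb Eh_i^2}{m(m-1)}\le\frac\eta{m-1}\mathbb E\,h(z_{j+1})^2,$$
so the pinning is good. Finally,
$$-\log\gamma_j\le\sum_{t=d-j+1}^{d-1}\frac\eta{t-\eta}\le\eta\log\frac d{d-j-\eta}\le\eta\log\frac{2d}{d-j}.\qquad∎$$

## B Proof for typical pinnings (Prop. 2)

We first show that low-degree functions cannot concentrate on rare faces.

**Lemma 3.** *For $k\le j\le J$ and $P\in V_k\subset\mathcal H_j$, we have $\langle P,B_jP\rangle\le\kappa\|P\|^2$ with $\kappa=2\beta d^{3k+1}$.*

*Proof.* By the formula for $U_j1\{T\subset\cdot\}$, we can write $P=\mathbb E[h(Z_k)|Z_j]$ for some $h\in\mathcal H_k$. For $k\le t\le d$, Hoeffding's expansion [21] gives
$$Q(t):=\binom tk\big\|\mathbb E[h(Z_k)|Z_t]\big\|^2=\sum_{l=0}^k\binom kl\binom{t-k}{k-l}\zeta_l.$$
Here $\zeta_l=\mathbb E\,h(T)h(T')$, for random $k$-subsets $T,T'$ of $Z_d$ sharing $l$ elements.

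Thus $Q$ is a polynomial of degree at most $k$. Since the $U_t$ are contractions, $0\le Q(t)\le d^k\|P\|^2$ for $t=j,\dots,j+k$. Lagrange interpolation at these points yields
$$\|h\|^2=Q(k)\le d^{2k}\frac{2^k}{k!}\|P\|^2\le2d^{2k}\|P\|^2.$$
By Jensen's inequality and the assumption,
$$\langle P,B_jP\rangle\le\sum_Th(T)^2\sum_{l<j}\mathbb P(Z_l\text{ is bad},\,T\subset Z_d)\le d\beta\binom dk\|h\|^2.\qquad∎$$

**Proof of Prop. 2.** The claim is trivial if $\beta\ge d^{-k}$ or $j\le k$, so we assume otherwise.

No face of size $l\le k$ is bad. Indeed, conditionally on a $k$-face that contains it, it equals $Z_l$ with probability $\binom dl^{-1}>\beta$. The induction of App. A therefore gives Eq. (5) at level $k+1$.

Let $\bar N=\min\{N,k+1\}$, which is the degree operator of the chain $V_0\subset\dots\subset V_k\subset\mathcal H_j$. We prove that
$$L_j\succeq\gamma_j\bar N-a_jB_j-b_jI\qquad(k+1\le j\le J),\tag{9}$$
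starting from $a_{k+1}=b_{k+1}=0$.

Given Eq. (9) at level $j$, Lemma 2 yields $U_j^*U_j\preceq\phi(\bar N)+R$, where
$$\phi(l)=1-\frac{\gamma_{j+1}l-b_j}{j+1},\qquad R=\frac{a_j+d}{j+1}B_j.$$
We apply Eq. (7) with $W=U_j$ and $m=k+1$. Here $\sum_{l\le k}c_l\le1$ and $c:=c_{k+1}\ge\frac{j-k}{j+1}\ge\frac1d$.

- For $l\le k$, we have $g_l\in V_k$ and $\|g_l\|\le d\|h\|$.
- For $l=k+1$, we have $g_{k+1}=g/c+P$, with $P\in V_k$ and $\|P\|\le\|h\|/c$.

Lemma 3 and Young's inequality give
$$\sum_lc_l\langle g_l,B_jg_l\rangle\le\kappa d^2\|h\|^2+\frac{1+1/j}c\langle g,B_jg\rangle+(1+j)\kappa d\|h\|^2.$$
Since $g=U_j^*h$, Jensen's inequality gives $\langle g,B_jg\rangle\le\langle h,B_{j+1}h\rangle$. So Eq. (9) holds at level $j+1$ with
$$a_{j+1}=(a_j+d)\,\frac{j+1}j\,\frac{j+1}{j-k},\qquad b_{j+1}=b_j+2\kappa d^2(a_j+d).$$

The products over $j$ of the two fractions are at most $d$ and $d^{k+1}$, respectively. Hence $a_j+d\le d^{k+4}$ and $b_j\le4\beta d^{4k+8}$. We conclude using $\bar N\succeq(k+1)(I-\Pi_k)$ and $\langle g,B_jg\rangle\le d\beta\|g\|_\infty^2$. ∎

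## C Proof of the approximation bounds (Props. 3 and 4)

Let $u_\rho(t)=(t-1)/s_\rho(t)$. Completing the square gives, for all $u\in\mathbb R$,
$$f_\rho(t)-\Big[u(t-1)-\frac{u^2}2s_\rho(t)\Big]=\frac{s_\rho(t)}2\big(u-u_\rho(t)\big)^2.\tag{10}$$
With $r=dp/dq$, this implies
$$D(p\|q)-F(p\|q,\varphi)=\frac12\int_0^1\inf_{u\in\operatorname{span}\varphi}\mathbb E_q\big[s_\rho(r)(u-u_\rho(r))^2\big]d\nu(\rho).\tag{11}$$
The bracket in Eq. (10) is affine in $t$. So, if $r'$ is a conditional expectation of $r$, taking $u=u_\rho(r')$ gives
$$\mathbb E\big[s_\rho(r)(u_\rho(r)-u_\rho(r'))^2\big]=2\,\mathbb E\big[f_\rho(r)-f_\rho(r')\big].\tag{12}$$
This identity controls the energy of the least-squares target by an increment of divergence. It takes the place of a smoothness assumption.

### C.1 Proof of Prop. 3

By Eq. (4), the $m/2$ levels with $d-m<l\le d-m/2$ satisfy $\gamma_l\ge(m/4d)^\eta$. Apply Eq. (6) to $q$, with $i=d-m$ and $j=d$. For degrees above $k$, the product there is at most $\exp(-2k(m/4d)^{1+\eta})\le1/2$. Hence, for every $g$,
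$$\|g-\Pi_kg\|^2\le2\,\mathbb E\operatorname{Var}(g|Z_{d-m}).$$

Take $g=u_\rho(r)$ and $r'=\mathbb E_q[r|Z_{d-m}]=dp_S/dq_S$. By Eq. (12) and $s_\rho(r)\ge\alpha$, the right-hand side is at most $\frac4\alpha\mathbb E[f_\rho(r)-f_\rho(r')]$. We insert this in Eq. (11) and use $s_\rho(r)\le1/\alpha$. ∎

### C.2 Proof of Prop. 4

Let $m=\lceil2d\varepsilon_k+2\eta+k\rceil$ and $J=d-1-m$. Each gap $D(p_j\|q_j)-F(p_j\|q_j,\varphi_j)$ lies in $[0,\log K]$. The levels $j>J$ therefore contribute at most $m\log K$, and we may assume $J\ge1$.

**Reduction to a martingale.** Fix a target coordinate $i$. Given $\sigma(j+1)=i$, the set $S_j$ is a uniform $j$-subset of the other coordinates. Let $Z_j$ now denote the pinning process of those $d-1$ coordinates.

By **H**, Prop. 2 applies to this process with $\beta=d^{-4k-11}$, because a uniform set of size $l<d$ avoids $i$ with probability at least $1/d$. By Eq. (4), $\gamma_j\ge\gamma:=\varepsilon_k^\eta\ge1/k$ for $j\le J$.

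The density ratio at symbol $a$ is $r_j(a)=K\,\mathbb P(x_i=a|Z_j)\in[0,K]$. It is a martingale in $j$, and
$$\sum_af_\rho(r_j(a))\le\frac{K^2}{2(1-\rho)}.\tag{13}$$

Let $G_{j,\rho}$ be the integrand in Eq. (11), including the factor $\frac12$, averaged over $S_j$. We bound $\sum_{j\le J}\int G_{j,\rho}\,d\nu$ uniformly in $i$. Note that $G_{0,\rho}=0$.

**The range $1-\rho<1/k$.** Taking $u=0$ and using Eq. (13) gives $G_{j,\rho}\le K/(2(1-\rho))$. This range contributes at most $Kd/k$.

**The range $1-\rho\ge1/k$.** For fixed $S_j$, every element of $V_k$ is a combination of the indicators in $\varphi_j$. Each symbol has mass $1/K$ under $q_j$, and $s_\rho\le K$. Hence
$$G_{j,\rho}\le\frac12\sum_a\big\|(I-\Pi_k)\,u_\rho(r_j(a))\big\|^2.$$
By Eq. (12) and $s_\rho\ge1-\rho$, the energy of $u_\rho(r_j(a))$ is at most
$$d\,\mathbb E\big(u_\rho(r_j(a))-u_\rho(r_{j-1}(a))\big)^2\le\frac{2d}{1-\rho}\,\mathbb E\big[f_\rho(r_j(a))-f_\rho(r_{j-1}(a))\big].$$
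These bounds telescope in $j$. Also, $|u_\rho|\le Kd$ in this range. Prop. 2 and Eq. (13) therefore give
$$\sum_{j\le J}G_{j,\rho}\le\frac{K^2d}{2k\gamma(1-\rho)^2}+3K^3.$$
Integrating against $2(1-\rho)d\rho$ gives at most $K^2d\log(k)/(k\gamma)+3K^3$.

**Final bound.** The two ranges sum to at most $K^2d\log(ek)/(k\gamma)+3K^3=K^2d\varepsilon_k+3K^3$. Averaging over $i$ and adding $m\log K$ proves the result. ∎

## D Proof of the finite-sample bound (Prop. 5)

Fix $\sigma$ and $j$, and drop the index $j$. Write $D$ for the divergence, $F$ for its lower bound, and $\hat F=F(\hat p\|\hat q,\varphi)$. Define
$$\mathcal V(g)=\mathbb E_pg+1-\mathbb E_qe^g,$$
and let $\hat{\mathcal V}$ be its empirical version.

**Feasibility.** Let $w=-\int(\hat u_\rho+\frac{1-\rho}2\hat u_\rho^2)d\nu$. It is finite because $\hat u_\rho=O(1/(1-\rho))$. By Eq. (10), $w\le f(0)=1$ and $tv+w\le f(t)$ for all $t>0$. Hence $w\le1-e^v$, and
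$$\hat F=\mathbb E_{\hat p}v+\mathbb E_{\hat q}w\le\hat{\mathcal V}(v).$$

**Clipping.** An observation $(x_S,y)$ contributes to $\hat{\mathcal V}(g)$ through
$$\sum_a\Big[1\{y=a\}\,g(x_S,a)+\frac{1-e^{g(x_S,a)}}K\Big].$$
Each summand is nonincreasing in $g(x_S,a)$ above $\log K$. Raising a value to $-\log n$ lowers it by at most $1/(Kn)$. Thus $\hat{\mathcal V}(\bar v)\ge\hat F-1/n$.

**Uniform deviations.** We use the following standard fact [22, Thms. 2.6.7 and 2.14.1]. For a VC-subgraph class of index $M$ that is bounded by $b$, the expected supremum of the difference between empirical and true means is at most $Cb\sqrt{M/n}$.

Each $\bar v(\cdot,a)$ is a pointwise limit of clipped polynomials of degree at most $2k$. These polynomials form a space of dimension at most $(Kd)^{2k}$. Monotone transformations, and multiplication by $1\{y=a\}$, change the index by at most a constant factor. Summing over $a$, we get $\mathcal V(\bar v)\ge\hat F-\Delta$, where $\Delta\ge0$ and
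$$\mathbb E\Delta\le CK\log(Kn)(Kd)^k/\sqrt n.$$

**Normalization.** Let $\mathcal K\ge0$ be the KL divergence from the true conditional law to the $j$-th factor of $\hat\pi$, averaged over $x_S$. Since $\log t\le t-1$,
$$D-\mathcal K=\mathbb E_p\bar v-\mathbb E\log\Big(\frac1K\sum_ae^{\bar v(x_S,a)}\Big)\ge\mathcal V(\bar v)\ge\hat F-\Delta.$$
Therefore $\mathcal K\le D-\hat F+\Delta$ and $|D-\hat F|\le D-\hat F+2\Delta$.

Eq. (1) is an integral of suprema of linear functions of the empirical distribution, so $\mathbb E\hat F\ge F$. Both $\mathbb E\mathcal K$ and $\mathbb E|D-\hat F|$ are thus at most $D-F+2\mathbb E\Delta$. We sum over $j$, using the chain rule for $D(\pi\|\hat\pi)$, then average over $\sigma$ and apply Prop. 4. ∎

## E Proof of the lower bounds (Prop. 6)

Use the alphabet $\{\pm1\}$ and a block length $m\le d$. Take $\lfloor d/m\rfloor$ independent blocks, each with density
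$$1+\theta\,x_1\,\chi(x_2,\dots,x_m)$$
relative to the uniform law, where $\chi$ takes values $\pm1$. The remaining coordinates are independent and uniform.

**Spectral independence.** After any pinning, a block has a density in $[c(1-\theta),c(1+\theta)]$ for some $c>0$. Variances under this law lie between $c(1-\theta)$ and $c(1+\theta)$ times their values under the uniform law, where they add over coordinates. Eq. (3) thus holds with constant $\frac{1+\theta}{1-\theta}=1+\eta$ in each block, and hence for the product.

**Entropy.** Each block has entropy deficit at least $\theta^2/2$, and the deficit does not depend on $\chi$. The total deficit is $\delta\ge\theta^2d/(4m)$.

**Part (a).** Take $m=k+1$ and $\chi=x_2\cdots x_m$. Every marginal of order $k$ is then uniform.

**Part (b).** Draw one function $\chi$ uniformly at random and use it in all blocks. The sample contains at most $nd$ blocks. Their values of $(x_2,\dots,x_m)$ are i.i.d. uniform, and they are distinct with probability at least $1-(nd)^22^{-m}\ge3/4$.

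On that event, the first coordinates are independent uniform signs. The law of the sample is therefore within total variation $1/4$ of its law under the uniform distribution. By Le Cam's two-point argument, the worst-case error is at least $\frac34\cdot\frac\delta2\ge\theta^2d/(11m)$. ∎
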